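\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\Bet}{\operatorname{Beta}}
\newcommand{\Dir}{\operatorname{Dirichlet}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Counting Logarithms and Exponentials in Extended One-Liners for the Beta, Gamma, and Dirichlet Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the non-arithmetic operations (``calls'') that an exact extended one-liner makes per draw, after set-up.
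For independent Gamma variables with fixed shapes $\alpha_1,\dots,\alpha_d$, let $\rho$ be the dimension of the rational span of $1,\alpha_1,\dots,\alpha_d$.
Then $\rho$ calls suffice and $\rho-1$ are necessary. The minimum is exactly $\rho$ if integer parts and periodic functions are applied only to bounded arguments. Under the same restriction we determine the cost of every Dirichlet law to within one call.
Without the restriction, $\Gam(a)$ and $\Bet(a,1-a)$ each cost exactly two calls for irrational $a\in(0,1)$.
A single formula with $d+1$ calls covers all shapes below one, where Greaves's construction takes $3d$.
\end{abstract}

\section{Introduction}

A generator without loops performs a fixed list of operations on every draw, and the expensive items are typically logarithms, exponentials, and trigonometric functions.
Greaves \cite{G1} found such generators for $\Bet(a,1-a)$, and from it for the Gamma and Dirichlet distributions with shapes below one.
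He later treated all Gamma shapes \cite{G2}, and Devroye \cite{D26} simplified the method.
As written, these generators evaluate at least three transcendental functions per Gamma variate, and \cite[Section 5]{G2} notes the interest of cheaper formulas.
We ask how far this number can be reduced.

We work with Devroye's definition \cite{D96}. An \textit{extended one-liner} is a finite directed acyclic graph, evaluated in exact real arithmetic. Its inputs are independent uniforms, parameters, and real constants, and its other nodes carry operators from
\[
 \{+,-,\times,/,|\cdot|,\operatorname{sign}\}
 \ \cup\ \{\exp,\log,\arctan\}
 \ \cup\ \{\lfloor\cdot\rfloor,\lceil\cdot\rceil,\operatorname{round},\bmod,\sin,\cos,\tan\}.
\]
Nodes that do not depend on the uniforms form the \textit{set-up}.
Any other node with an operator from the second or third group is a \textit{call}.
Thus $x^c=\exp(c\log x)$ takes two calls. Comparisons take none, since $\mathbf 1_{\{x>y\}}=(s+|s|)/2$ with $s=\operatorname{sign}(x-y)$.
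A one-liner is \textit{tame} if every call from the third group has a bounded argument (for $x\bmod y$, a bounded quotient $x/y$).
The Box--Muller formula and the generators of \cite{G1} are tame.

For $\alpha\in(0,\infty)^d$, write $\Gam(\alpha)$ for the law of $d$ independent Gamma variables with shapes $\alpha_i$ and unit scale, and put
\[
 \rho(\alpha)=\dim_\Q\operatorname{span}_\Q\{1,\alpha_1,\dots,\alpha_d\}.
\]
We show that the least number of calls in a tame one-liner for $\Gam(\alpha)$ is exactly $\rho(\alpha)$, and that dropping tameness saves at most one call.
For instance, the tame cost is two for the shapes $(\sqrt2-1,\,2-\sqrt2,\,\sqrt2/2)$ and four for $(\sqrt2-1,\,\sqrt3-1,\,\sqrt5-2)$.
For the family $\alpha\in(0,1)^d$, we reduce the $3d$ calls of \cite{G1} to $d+1$, which is optimal among tame one-liners.
The two calls in Greaves's $\Bet(a,1-a)$ generator are optimal among all extended one-liners.
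The lower bounds allow any finite number of uniforms, constants, and arithmetic operations. The constructions spend extra uniforms and arithmetic, and we make no claim about their running time.

We know of no earlier lower bound of this kind for sampling.
Grigoriev, Singer, and Yao \cite{GSY} counted the roots and exponentials needed to evaluate given algebraic functions. A sampler is less constrained, since it may compute any function with the right law.
Our proof uses the preparation theorem for subanalytic functions \cite{Par,LR} and valuation arguments from the model theory of the exponential function \cite{DMM,Wil}.

\section{The Gamma Generators}

For $0<a<1$, let $P$ have density $a(1-a)p^{a-1}(1-p)^{-a}/\max(p,1-p)$ on $(0,1)$, and set
\begin{equation}
 A=P+\frac{\sin(\pi a)}{\pi a(1-a)}(1-a-P)\max(P,1-P).
 \label{eq:weight}
\end{equation}
Let $B$ be uniform on $(0,P)$ with probability $A$, and uniform on $(P,1)$ otherwise.
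Greaves \cite[Theorem 1 and Lemma 2]{G1} proved that $0<A<1$ and $B\sim\Bet(a,1-a)$.
We combine this with the classical use of uniform spacings to obtain many exponential variables from one logarithm \cite[Section V.2]{D86}.

\begin{algorithm}[H]
\caption{$\Gam(\alpha)$ generator, $\alpha\in(0,1)^d$, $d$ fixed}
\label{alg:main}
\begin{algorithmic}[1]
\State $T\gets-\log(U_1\cdots U_{2d})$ \Comment{one call}
\State $(E_1,\dots,E_{2d})\gets T\times(\text{spacings of $2d-1$ further uniforms in }[0,1])$
\For{$i=1,\dots,d$, with $a=\alpha_i$ and fresh uniforms $V,W$}
 \State $c\gets a$ if $V\le1-a$, else $c\gets1-a$
 \State $R\gets\exp(-E_i/c)$ \Comment{one call}
 \State $P\gets R/(1+R)$ if $V\le1-a$, else $P\gets1/(1+R)$
 \State compute $A$ from \eqref{eq:weight}
 \State $B\gets PW/A$ if $W\le A$, else $B\gets P+(1-P)(W-A)/(1-A)$
 \State $X_i\gets E_{d+i}B$
\EndFor
\State \textbf{return} $(X_1,\dots,X_d)$
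\end{algorithmic}
\end{algorithm}

Appendix~\ref{app} extends this to all shapes with the same number of calls, provided the set-up may evaluate the gamma function.

\begin{theorem}
\label{thm:upper}
\textup{(a)} Algorithm~\ref{alg:main} is a tame extended one-liner with $d+1$ calls for the family $\Gam(\alpha)$, $\alpha\in(0,1)^d$.

\textup{(b)} For each fixed $\alpha\in(0,\infty)^d$, the law $\Gam(\alpha)$ has a tame extended one-liner with $\rho(\alpha)$ calls. Its size and constants depend on $\alpha$.
\end{theorem}

Part (b) needs a grid version of the acceptance-complement method \cite{KP}, similar to the one in \cite[Section 5]{D26}.

\begin{lemma}
\label{lem:ac}
Let $f$ be a continuous density on $[0,1]^n$. There is a step function $h\ge0$ such that $f$ can be sampled with no calls apart from those in one test $V+h(Y)\le f(Y)$, where $(Y,V)$ is uniform on $[0,1]^{n+1}$.
\end{lemma}

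\begin{proof}
Let $h$ be the minimum of $f$ on each cell of a grid fine enough that $f\le h+1$ and $\int h>0$.
Return $Y$ if the test holds. This contributes the subdensity $f-h$.
Otherwise, which happens with probability $\int h$, return an independent draw from $h/\int h$.
Evaluating $h$ and drawing from it need only arithmetic and finitely many comparisons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Since $T\sim\Gam(2d)$ is independent of the spacings, the $E_j$ are independent standard exponentials. Hence
\[
 \PP(P\le p)=(1-a)\Bigl(\frac p{1-p}\Bigr)^{a}\quad(p\le\tfrac12),\qquad
 \PP(P>p)=a\Bigl(\frac{1-p}p\Bigr)^{1-a}\quad(p\ge\tfrac12).
\]
Differentiation gives the required density of $P$. So $B\sim\Bet(a,1-a)$, and the beta--gamma identity gives $E_{d+i}B\sim\Gam(a)$.
The coordinates are independent. Sorting takes a fixed number of comparisons, and the sines belong to the set-up.

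(b) Fix an integer $N>1/\min_i\alpha_i$ and substitute $x_i=(y_i/(1-y_i))^N$. With $x^\alpha=\prod_i x_i^{\alpha_i}$, the target density becomes
\[
 f(y)=R(y)\,x^\alpha e^{-\sum_i x_i},\qquad R(y)=\prod_{i=1}^d\frac{N}{\Gamma(\alpha_i)\,y_i(1-y_i)},
\]
which extends continuously to $[0,1]^d$.
Choose a basis $1,\beta_1,\dots,\beta_{\rho-1}$ of $\operatorname{span}_\Q\{1,\alpha_1,\dots,\alpha_d\}$. Write $D\alpha=m_0+\sum_j\beta_jm_j$, with $D$ a positive integer and $m_j\in\Z^d$.
With $x=x(Y)$, the test in Lemma~\ref{lem:ac} is
\begin{equation}
 \log\left[\Bigl(\frac{V+h(Y)}{R(Y)}\Bigr)^{D}x^{-m_0}\right]\le\sum_{j=1}^{\rho-1}\beta_j\log\bigl(x^{m_j}\bigr)-D\sum_{i=1}^d x_i .
 \label{eq:test}
\end{equation}
Fixed integer powers are arithmetic, so this takes $\rho$ calls.
\end{proof}

\section{The Lower Bound}

Write $f\asymp g$ if $|f|$ and $|g|$ are within constant factors of each other, and read $X\le x$ coordinatewise.
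The lower bound depends only on the behavior of the law near the origin.

\begin{theorem}
\label{thm:lower}
Let $\alpha\in(0,\infty)^d$ have an irrational coordinate. Let $X$ be a random vector in $(0,\infty)^d$ such that, for some $x_0>0$,
\begin{equation}
 \PP(X\le x)\asymp x^\alpha,\qquad x\in(0,x_0)^d.
 \label{eq:tail}
\end{equation}
If an extended one-liner with $k$ calls generates $X$, then $k\ge\max(2,\rho(\alpha)-1)$. If it is tame, then $k\ge\rho(\alpha)$.
\end{theorem}

The idea is to follow a run whose output is extremely close to the origin, and to record the approximate value of each call. Given this record, the computation can produce only rational exponents. We will see that each call adds at most one independent order of magnitude to the record (Lemma~\ref{lem:rank}), while \eqref{eq:tail} requires many (Lemma~\ref{lem:scale}). We set up the tools first and prove the theorem at the end of the section.

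\subsection{Subanalytic Operations}

Let $\R_{\rm an}$ be the ordered real field together with all real constants and the restrictions to $[-1,1]^n$ of all functions analytic near that cube. Sets and functions definable in $\R_{\rm an}$ are called \textit{subanalytic}.
Examples are arithmetic, comparisons, rational powers, $\arctan$, the restrictions of $\exp$, $\sin$, $\cos$, $\lfloor\cdot\rfloor$ to bounded intervals, and $\log$ on compact subintervals of $(0,\infty)$.

Both $\R_{\rm an}$ and its expansion $\R_{\rm an,exp}$ by the full exponential are o-minimal \cite{DMM}. We use three standard consequences (see \cite{vdD,DMM}). Definable sets and functions have $C^1$ cell decompositions. The subsets of $\R$ in a definable family have a bounded number of components. The type of an element over a definably closed set is determined by its cut.

We also use the \textit{preparation theorem} \cite{Par,LR}, in the following weak form of \cite[Theorem 2.4]{CM}.
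Given finitely many subanalytic functions on a subanalytic set $S\subseteq\R^n\times\R$, there is a finite subanalytic partition of $S$ into graphs and bands $\{x\in B,\ a(x)<y<b(x)\}$, where $a,b$ may be infinite. Each band has a subanalytic center $c(x)\notin(a(x),b(x))$, and on the band each of the functions satisfies
\begin{equation}
 g(x,y)\asymp A(x)\,|y-c(x)|^q,\qquad A\text{ subanalytic},\quad q\in\Q.
 \label{eq:prep}
\end{equation}

We prove Theorem~\ref{thm:lower} even when all subanalytic functions are free.
Each operator in the third group is one floor combined with subanalytic operations, as in $\sin x=\sin(x-2\pi\lfloor x/2\pi\rfloor)$.
So the generator can be written, for $u\in(0,1)^m$, as
\begin{equation}
 w_j=\operatorname{op}_j\bigl(\varphi_j(u,w_1,\dots,w_{j-1})\bigr)\quad(1\le j\le k),\qquad X=\psi(u,w_1,\dots,w_k),
 \label{eq:program}
\end{equation}
with $\operatorname{op}_j\in\{\exp,\log,\lfloor\cdot\rfloor\}$ and $\varphi_j,\psi$ subanalytic. In the tame case there are no floors.
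After changes affecting a null set of inputs, $\varphi_j$ and $\psi$ are defined everywhere, $\psi>0$, and every logarithm has a positive argument.
For an $\exp$ or $\log$ call, we name its input and output $y_j$ and $z_j$, in the order that makes $z_j=e^{y_j}$.

The first lemma says that subanalytic computations are piecewise linear, with rational slopes, on a logarithmic scale. It is a coarse relative of the integration results in \cite{CM}.

\begin{lemma}
\label{lem:normal}
Let $S\subseteq\R^n\times(0,1)^m$ be subanalytic, with points $(p,u)$, and let $g_1,\dots,g_d>0$ be subanalytic on $S$.
Apart from a set whose fiber over each $p$ is null, $S$ is a finite disjoint union of pieces of the following kind.
There are a subanalytic bijection $(p,u)\mapsto(p,r)$ from the piece onto a set $B\times(0,\infty)^m$, and subanalytic functions $A_1,\dots,A_N>0$ on $B$. With $s=(\log r_i)_i$ and $\sigma=(\log A_i(p))_i$,
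\[
 \mathrm du=e^{\Lambda_0(s,\sigma)+O(1)}\,\mathrm ds,\qquad \log g_i=\Lambda_i(s,\sigma)+O(1)\quad(1\le i\le d),
\]
uniformly on the piece, where each $\Lambda_i$ is built from rational linear combinations and maxima.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, take $A_i=g_i$ and $\Lambda_0=0$.
For $m\ge1$, prepare the $g_i$ in the variable $u_m$ and discard the graphs.
Split the base of each band so that the center stays on one side of it, at a distance $\delta$ that is either identically zero or positive.
Put $u_m=a+(b-a)r_m/(1+r_m)$. Then
\[
 \mathrm du_m=\frac{(b-a)r_m}{(1+r_m)^2}\,\mathrm ds_m,\qquad
 |u_m-c|=\delta+\frac{(b-a)r_m}{1+r_m}\quad\text{or}\quad\delta+\frac{b-a}{1+r_m}.
\]
The logarithm of a sum of two positive terms is the maximum of their logarithms, up to $O(1)$.
Now apply the induction hypothesis on the base to $b-a$, to $\delta$ if it is positive, and to the coefficients in \eqref{eq:prep}.
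\end{proof}

\subsection{Recording a Rare Run}

We work in a sufficiently saturated nonstandard extension ${}^*\R$ \cite{LW} and fix an infinite $\lambda>0$. Standard results apply by transfer, and the constants in $O(\cdot)$ and $\asymp$ are always real.
A number $w$ is \textit{moderate} if $\log|w|=O(\lambda)$, and \textit{tiny} if $|w|\le e^{-N\lambda}$ for every real $N$.
For a tuple $v$, let $\gen v$ be the field of values at $v$ of standard subanalytic functions. If $L=\gen v$, write $L\gen w=\gen{v,w}$. By \eqref{eq:prep},
\begin{equation}
 \text{each nonzero element of $L\gen w$ is }\asymp A|w-c|^q\text{ for some }A,c\in L,\ c\ne w,\ q\in\Q.
 \label{eq:adjoin}
\end{equation}

Choose a real vector $t\in(0,\infty)^d$ such that
\begin{equation}
 1,\ t_1,\dots,t_d,\ \alpha\cdot t\quad\text{are linearly independent over }\Q.
 \label{eq:generic}
\end{equation}
This is possible because $\alpha\notin\Q^d$, so each of the countably many possible relations confines $t$ to a null set.
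Put $x_i=e^{-\lambda t_i}$. Add auxiliary uniforms $\theta=(\theta_0,\dots,\theta_k)$, which the generator ignores, and let
\[
 \Omega=\{(u,\theta):x_i/M<X_i(u)\le x_i\text{ for all }i\}.
\]
For a large real $M$, \eqref{eq:tail} gives $\PP(\Omega)\asymp e^{-\lambda\alpha\cdot t}$.

Call a set \textit{describable} if it is the member with index $\lambda$ of a standard family of Borel sets. This covers any set given by finitely many conditions involving $\lambda$, real constants, and standard Borel functions.
Finitely many sets of probability below $\PP(\Omega)/\sqrt\lambda$ cannot cover $\Omega$. By saturation, we can therefore fix a point $(u,\theta)\in\Omega$ such that
\begin{equation}
 \text{every describable set containing $(u,\theta)$ has probability at least }\PP(\Omega)/\sqrt\lambda.
 \label{eq:typical}
\end{equation}
Unprimed quantities below are evaluated at this point.

A \textit{record} $p=p(u,\theta)$ lists the values of some floor calls, followed by pairs
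\[
 (\eta_j,e^{\eta_j}),\qquad\eta_j=\tilde y_j(u)+\theta_j,\qquad j\in J.
\]
Here $0\in J\subseteq\{0,\dots,k\}$, $\tilde y_0=\lambda$, and the other $\tilde y_j$ are standard Borel functions.
Its \textit{length} is the number of listed floors plus $|J|$.
Let $\mathcal P$ be the set of all vectors of this format, namely integers followed by pairs $(\eta_j',e^{\eta_j'})$, with $\lambda<\eta'_0<\lambda+1$. Give $\mathcal P$ the product $\nu$ of counting measure and Lebesgue measure $\mathrm d\eta'$.

The record is \textit{sufficient} if there are a standard subanalytic set $S\ni(p,u)$ and standard subanalytic functions $g_i>0$ on $S$ such that, for all $(p',u')\in S$ with $p'\in\mathcal P$,
\begin{equation}
 p'=p(u',\theta')\text{ for some }\theta',\qquad\text{and}\qquad X_i(u')\asymp g_i(p',u')\text{ uniformly}.
 \label{eq:sufficient}
\end{equation}
By the first condition, the joint law of the record and the input agrees with $\nu\otimes\mathrm du$ on the set of these pairs.
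Finally, let
\[
 G(p)=\{\operatorname{st}(\lambda^{-1}\log|w|):w\in\gen p\text{ moderate}\}\subseteq\R,
\]
where $\operatorname{st}$ is the standard part. This is a vector space over $\Q$, and it contains $1$ because $e^{\eta_0}\in\gen p$.
The next lemma is a variant of the valuation inequality of \cite{Wil,DMM}.

\begin{lemma}
\label{lem:rank}
The dimension of $G(p)$ is at most the length of $p$.
\end{lemma}

\begin{proof}
Define the \textit{class} of $w\neq0$ as $\lambda^{-1}\log|w|$ modulo infinitesimals. Let $\widehat G(L)$ be the $\Q$-vector space of classes of the nonzero elements of $L$, so that $G(p)=\widehat G(\gen p)\cap\R$.

Adjoining one element $w$ to $L$ adds at most one dimension.
Indeed, by \eqref{eq:adjoin} only the classes of $w-c$ with $c\in L$ matter. If $w-c$ and $w-c'$ have different classes, the larger is the class of $c-c'$. So at most one of these classes is new.

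Adjoin the entries of $p$ in order. Call $j\in J$ \textit{dependent} if $\eta_j=y+O(\lambda)$ for some rational combination $y$ of earlier $\eta_i$.
We claim that adjoining such an $\eta_j$ to the current field $L$ adds no dimension.
Any $c\in L$ is a function of $\lambda$, $u$, and the earlier $\theta_i$. The part of $\Omega$ on which $|\eta_j-c|\le1/\lambda$ thus has probability at most $2\PP(\Omega)/\lambda$, and \eqref{eq:typical} gives $|\eta_j-c|>1/\lambda$.
If $|c-y|\le\lambda^2$, then $\eta_j-c$ has class zero. Otherwise $\eta_j-c\asymp y-c\in L$. This proves the claim.

Hence $\dim\widehat G(\gen p)$ is at most the length of $p$ plus the number $b$ of indices that are not dependent.
For these indices, the classes $\eta_j/\lambda$ of $e^{\eta_j}$ span a space of dimension $b$ that meets $\R$ only in $0$. The lemma follows.
\end{proof}

\begin{lemma}
\label{lem:scale}
If $p$ is sufficient, then $\dim G(p)\ge\rho(\alpha)$. If in addition $p$ lists no floors and all nonzero elements of $\gen{p,u}$ are moderate, then $\dim G(p)\ge\rho(\alpha)+1$.
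\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:normal} to $S$ and the $g_i$. By \eqref{eq:typical}, our point lies in one of the pieces. Let $(s,\sigma)$ be its coordinates.
Choose finitely many rational linear forms $H$ such that every $\Lambda_i$ agrees with a rational linear form on each set where the signs ($-$, $0$, $+$) of all the $H$ are fixed.
Let $\ell_0,\dots,\ell_d$ be these forms for the signs at $(s,\sigma)$.
Call $H$ \textit{tight} if $H(s,\sigma)/\lambda$ is infinitesimal. The other forms satisfy $|H(s,\sigma)|\ge\gamma\lambda$ for some real $\gamma>0$.

Let $Z$ consist of the points of the piece that have record in $\mathcal P$, have the same signs, satisfy these inequalities, and have $x_i/M<X_i\le x_i$ for all $i$. By \eqref{eq:typical}, $\PP(Z)\ge\PP(\Omega)/\sqrt\lambda$.

Let $\xi\in\Q^m$ satisfy $H(\xi,0)=0$ for all tight $H$. Translate the $s$-coordinates of $Z$ by $\varepsilon\lambda\xi$, keeping the record fixed.
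For small real $|\varepsilon|$ no sign changes. Up to bounded factors, the translation multiplies the probability of $Z$ by $e^{\varepsilon\lambda\ell_0(\xi,0)}$ and multiplies $X_i$ by $e^{\varepsilon\lambda\ell_i(\xi,0)}$.
The new outputs are still infinitesimal, so \eqref{eq:tail} gives
\[
 \frac{\PP(\Omega)}{\sqrt\lambda}\,e^{\varepsilon\lambda\ell_0(\xi,0)}\le O(1)\,\PP(\Omega)\exp\Bigl(\varepsilon\lambda\sum_{i=1}^d\alpha_i\ell_i(\xi,0)\Bigr).
\]
Since $\varepsilon$ may have either sign,
\begin{equation}
 -\ell_0(\xi,0)+\sum_{i=1}^d\alpha_i\ell_i(\xi,0)=0.
 \label{eq:balance}
\end{equation}

Expand $(-1,\alpha_1,\dots,\alpha_d)=\sum_{j=1}^\rho\beta_j\kappa^{(j)}$, where the $\beta_j$ form a basis of the rational span of the entries and $\kappa^{(j)}\in\Q^{d+1}$. The $\kappa^{(j)}$ span a space $W\subseteq\Q^{d+1}$ of dimension $\rho$.
The numbers $\ell_i(\xi,0)$ are rational, so \eqref{eq:balance} implies $\sum_{i=0}^d\kappa_i\ell_i(\xi,0)=0$ for every $\kappa\in W$.
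This holds for all admissible $\xi$, so $\sum_i\kappa_i\ell_i$ is a rational combination of tight forms plus a rational form in $\sigma$ alone.
Evaluating at our point, we find for each $\kappa\in W$ a positive $w\in\gen p$ with
\begin{equation}
 \kappa_0\frac{\Lambda_0(s,\sigma)}\lambda-\sum_{i=1}^d\kappa_it_i=\frac{\log w}\lambda+\text{an infinitesimal}.
 \label{eq:values}
\end{equation}
The vectors of $W$ with $\kappa_0=0$ form a space of dimension at least $\rho-1$. By \eqref{eq:generic}, the corresponding numbers in \eqref{eq:values}, together with $1$, span at least $\rho$ dimensions of $G(p)$.

Under the additional hypothesis, $s$, $\sigma$, and $\eta$ are all $O(\lambda)$. Put $\tau=\operatorname{st}(\Lambda_0(s,\sigma)/\lambda)$. We claim that $\tau=-\alpha\cdot t$.
For real $\varepsilon>0$, let $Z_\varepsilon$ be the part of $Z$ where $|s'|,|\eta'|\le C\lambda$ and $|\Lambda_0-\tau\lambda|\le\varepsilon\lambda$, with $C$ real and large enough to include our point.
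Then
\[
 \PP(\Omega)/\sqrt\lambda\le\PP(Z_\varepsilon)\le O(\lambda^{m+k+1})\,e^{(\tau+\varepsilon)\lambda},
\]
so $\tau\ge-\alpha\cdot t$.
Conversely, the vector $\eta$ has density at most $1$ given $\Omega$, so the values $\eta'$ occurring in $Z_\varepsilon$ fill a set of measure at least $1/\sqrt\lambda$.
The $\Lambda_i$ are Lipschitz. Above each such $\eta'$ there is therefore a unit cube of values $s'$ on which $\Lambda_0\ge(\tau-\varepsilon)\lambda-O(1)$ and $X_i=O(x_i)$.
By \eqref{eq:tail}, $e^{(\tau-\varepsilon)\lambda}/\sqrt\lambda=O(e^{-\lambda\alpha\cdot t})$, which proves the claim.

Now \eqref{eq:values} puts $\kappa_0\,\alpha\cdot t+\sum_{i\ge1}\kappa_it_i$ in $G(p)$ for every $\kappa\in W$. By \eqref{eq:generic}, these numbers and $1$ span $\rho+1$ dimensions.
\end{proof}

It remains to construct short sufficient records. In the tame case we must allow for calls such as $\exp(1/U)$, whose values need not be moderate. Step 2 below removes them by adapting the embedding argument of \cite{DMM}.

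\begin{lemma}
\label{lem:record}
There is a sufficient record of length at most $k+1$. If \eqref{eq:program} has no floors, it can be chosen so that all nonzero elements of $\gen{p,u}$ are moderate.
\end{lemma}

\begin{proof}
For the first statement, list all floors and take $\tilde y_j=y_j$ for every other call.
We can then replay \eqref{eq:program} from the record. For a floor with listed value $n$, check that $n\le\varphi_j<n+1$ and return $n$.
For an exponential with listed pair $(\eta_j,\zeta_j)$, check that $0<\eta_j-\varphi_j<1$ and return $\zeta_je^{\varphi_j-\eta_j}$.
For a logarithm, check that $1<\zeta_j/\varphi_j<e$ and return $\eta_j-\log(\zeta_j/\varphi_j)$.
These steps are subanalytic. Let $S$ be the set on which all checks succeed, and let $g$ be the replayed output. Then \eqref{eq:sufficient} holds.

Now suppose there are no floors. Let $I$ be the set of $j\ge1$ such that $y_j\notin\operatorname{span}_\Q\{y_1,\dots,y_{j-1}\}+O(\lambda)$. For every other $j\ge1$, choose rationals $q_{ji}$ with
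\[
 \tilde y_j:=y_j-\sum_{1\le i<j}q_{ji}y_i=O(\lambda)
\]
at our point. Use these functions $\tilde y_j$ for the record, with $J=\{0,\dots,k\}\setminus I$, and put $K_0=\gen{p,u}$.

\smallskip
\textit{Step 1: the nonzero elements of $K_0$ are moderate.}
Let $v=(u,\eta)$. The map $(u,(\theta_j)_{j\in J})\mapsto v$ preserves measure. By \eqref{eq:typical}, $v$ lies in no describable set of measure below $e^{-C\lambda}$, where $C=\alpha\cdot t+1$.
In particular, $v$ lies in an open cell of every standard cell decomposition in $\R_{\rm an,exp}$. Each element of $K_0$ is thus $f(v)$ for a standard definable $f$ that is $C^1$ on an open cell containing $v$.

If $f(v)$ is tiny, then so is each $\partial_if(v)$.
To see this, suppose $|\partial_if(v)|\ge e^{-N'\lambda}$ with $N'$ real. The part of the cell where $|f|\le e^{-N\lambda}$ and $|\partial_if|\ge e^{-N'\lambda}$ meets each line in direction $i$ in a bounded number of intervals, each of length at most $2e^{(N'-N)\lambda}$.
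Within a box of side $O(\lambda)$ that contains $v$, this set has measure below $e^{-C\lambda}$ when $N>N'+C$. Since it contains $v$, this is a contradiction.

Starting from $\R$, adjoin the coordinates of $v$ one at a time, and then the $e^{\eta_j}$. Suppose the nonzero elements of the current field $L$ are moderate, and let $w$ be the next generator.
Since $|w|\le e^{O(\lambda)}$, it suffices by \eqref{eq:adjoin} to show that $w-c$ is never tiny and nonzero for $c\in L$.
If $w=v_i$, then $\partial_i(w-c)=1$, so $w-c$ is not tiny.

Suppose that $w=e^{\eta_j}$ and that $w-c$ is tiny.
Here $c$ is a subanalytic function of $v$ and the earlier $e^{\eta_l}$. Near $v$, these arguments stay in a single cell on which that function is $C^1$, so the chain rule gives $\partial_ic\in L$.
Write $\partial_iw=\delta_iw$ with $\delta_i\in\{0,1\}$. Then
\[
 \partial_ic-\delta_ic=\delta_i(w-c)-\partial_i(w-c)
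\]
is a tiny element of $L$, hence zero. So $v$ is a critical point of $c/w$.
A definable $C^1$ function has finitely many critical values, so $c/w$ is real at $v$. It is infinitely close to $1$, and therefore $w=c$.

\smallskip
\textit{Step 2: the record is sufficient.}
Let $p'\in\mathcal P$, and suppose $(p',u')$ lies in every standard subanalytic set that contains $(p,u)$.
Then $g(p,u)\mapsto g(p',u')$ defines an embedding $\iota$ of $K_0$ that preserves order and commutes with subanalytic functions.
Since $\eta_0$ and $\eta_0'$ both lie in $(\lambda,\lambda+1)$, the map $\iota$ and its extensions preserve being moderate, being $O(\lambda)$, and not being $O(\lambda)$.

Let $K_j=K_0\gen{w_1,\dots,w_j}$, and use primes for the run on input $u'$. We show by induction that $\iota$ extends to $K_j$ with $\iota(w_i)=w_i'$ for $i\le j$, and that
\begin{equation}
 \text{each nonzero element of $K_j$ is }\asymp g\prod_{i\in I,\ i\le j}z_i^{q_i}\text{ for some }g\in K_0,\ q_i\in\Q.
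 \label{eq:monomial}
\end{equation}
By the induction hypothesis, $\iota$ sends the input of call $j$ to its input in the primed run.

If $j\notin I$, then
\[
 \theta_j=\eta_j-y_j+\sum_{i<j}q_{ji}y_i\in(0,1),\qquad z_j=e^{\eta_j}e^{-\theta_j}\prod_{i<j}z_i^{q_{ji}}.
\]
These relations are subanalytic over $K_{j-1}$, and they determine each of $y_j,z_j$ from the other. Hence $K_j=K_{j-1}$.
Applying $\iota$ to them gives $\iota(z_j)=e^{\iota(y_j)}$, so $\iota(w_j)=w_j'$. It also gives $0<\eta_j'-\tilde y_j(u')<1$.

If $j\in I$, consider any positive $c\in K_{j-1}$. By \eqref{eq:monomial} and Step 1, $c$ is a moderate element times some $\prod_{i<j} z_i^{q_i}$. Thus
\[
 \log(z_j/c)=y_j-\sum_{i<j}q_iy_i+O(\lambda),
\]
and this is not $O(\lambda)$.
So $z_j\not\asymp c$ for all $c\in K_{j-1}$. In particular $z_j\notin K_{j-1}$, the call is an exponential, and $y_j\in K_{j-1}$.
The sign of $z_j-c$ is that of $y_j-\sum q_iy_i$, and likewise in the primed run. Therefore $z_j$ and $z_j'$ realize corresponding cuts, and by o-minimality $\iota$ extends with $\iota(z_j)=z_j'$.
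Finally, $z_j-c\asymp\max(z_j,|c|)$ for all $c\in K_{j-1}$, so \eqref{eq:adjoin} gives \eqref{eq:monomial}. This completes the induction.

Each output $X_i(u)\in K_k$ is moderate, and the $y_j$ with $j\in I$ are linearly independent modulo $O(\lambda)$. So the exponents in \eqref{eq:monomial} vanish for $X_i(u)$, and $X_i(u)\asymp g_i(p,u)>0$ for some standard subanalytic $g_i$.
Applying $\iota$ gives $X_i(u')\asymp g_i(p',u')$ with the same constants.
We have shown that \eqref{eq:sufficient} holds, with fixed constants, on the intersection of all standard subanalytic sets containing $(p,u)$. By saturation it holds on one such set $S$, which we shrink so that every $g_i>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the record of Lemma~\ref{lem:record}, Lemmas~\ref{lem:rank} and~\ref{lem:scale} give $k+1\ge\dim G(p)\ge\rho$. In the tame case they give $k+1\ge\rho+1$.

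Since $\rho\ge2$, it remains to exclude a generator $X=\psi(u,\lfloor\varphi(u)\rfloor)$ whose only call is a floor. We return to the standard reals. For real $n$, put
\[
 F(n,x)=\PP\bigl(n\le\varphi(u)<n+1,\ \psi(u,n)\le x\bigr),
\]
and apply Lemma~\ref{lem:normal} with parameter $p=n$.
Near each of $\pm\infty$, every base $B$ is either empty or a half-line, and each $A_i(n)$ is comparable to a power of $|n|$.
Hence there are $C\ge1$ and a positive integer $n_0$ such that $F(n',x)\le CF(n,Cx)$ whenever $|n|,|n'|\ge n_0$ and $|n-n'|\le1$.
Since $\sum_{n\in\Z}F(n,x)\asymp x^\alpha$ near the origin, we also have
\[
 \frac12\sum_{n\in\Z,\ |n|\le n_0}F(n,x)+\frac12\int_{|n|\ge n_0}F(n,x)\,\mathrm dn\asymp x^\alpha .
\]
Near the origin, the left side is the distribution function of the following generator. Toss a fair coin. On heads, take $n=\lfloor\varphi(u)\rfloor$ and require $|n|\le n_0$. On tails, take $n=\varphi(u)-\theta_0$ and require $|n|\ge n_0$. Return $\psi(u,n)$ if the requirement holds, and $(1,\dots,1)$ otherwise.
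This generator is subanalytic, so it has $k=0$ in \eqref{eq:program}. That contradicts $k\ge\rho-1\ge1$.
\end{proof}

\begin{remark}[Approximation and rejection]
Condition \eqref{eq:tail} survives multiplying the density by a function bounded away from $0$ and $\infty$, so the bounds also hold for such approximate generators.
They hold as well for one round of a rejection method whose rounds are i.i.d.\ runs of a one-liner: return $(1,\dots,1)$ on rejection.
\end{remark}

\section{Further Consequences}

We now apply Theorems~\ref{thm:upper} and~\ref{thm:lower} to the three families.

\paragraph{Gamma.}
For every fixed $\alpha\in(0,\infty)^d$, the least number of calls for $\Gam(\alpha)$ is $\rho(\alpha)$ among tame one-liners. Among all extended one-liners it is $\rho(\alpha)$ or $\rho(\alpha)-1$, and it equals $\rho(\alpha)$ when $\rho(\alpha)\le2$.
The only case not covered by the theorems is the lower bound for rational $\alpha$.
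With no calls, $X_1=g(u)$ would be subanalytic. The inradius of $\{g>x\}$ would then be a positive subanalytic function of $x$, hence at least $x^{-N}$ for some $N$ and all large $x$. This contradicts the exponential decay of $\PP(X_1>x)$.
In particular, $\Gam(a)$ costs exactly one call for rational $a$ and exactly two for irrational $a$.

\paragraph{Dirichlet.}
Normalizing $\Gam(\alpha)$ gives $\Dir(\alpha)$ with $\rho(\alpha)$ calls.
For rational $\alpha$ no call is needed. Write the $d-1$ independent Beta variables of the stick-breaking representation as $y_i^N/(y_i^N+(1-y_i)^N)$, with $N$ as in the proof of Theorem~\ref{thm:upper}. The density of $y$ is then continuous on the closed cube and equals a rational function times $x^\alpha$, where $x$ is the Dirichlet vector. The test \eqref{eq:test} now has right side zero, so it needs no logarithm.

Suppose $\rho(\alpha)\ge2$ and $d\ge2$. Any $d-1$ coordinates of $\Dir(\alpha)$ satisfy \eqref{eq:tail} with their own shapes.
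If $\rho(\alpha)\le d$, some shape can be deleted without changing $\rho$. If $\rho(\alpha)=d+1$, deleting a shape leaves $\rho=d$.
So tame one-liners need at least $\min(\rho(\alpha),d)$ calls, and arbitrary ones at most one fewer.
The tame cost is therefore exactly $\rho(\alpha)$, unless $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\Q$, in which case it is $d$ or $d+1$.

\paragraph{Beta.}
By Theorem~\ref{thm:lower}, $\Bet(a,b)$ needs at least two calls if either shape is irrational.
The two-uniform $\Bet(a,1-a)$ generator of \cite[Algorithm 2]{G1} evaluates a single power once its branches are merged, so it is optimal.
For $a<1$ and any $b>0$, Greaves obtains $\Bet(a,b)$ as $BV/(1-(1-B)V)$ from independent $B\sim\Bet(a,1-a)$ and $V\sim\Bet(1,b)$ \cite[Section 3]{G1}.
Taking $B$ from Algorithm~\ref{alg:main} with $d=1$, and $V=1-\exp(-E_2/b)$, gives three calls.

\medskip
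Table~\ref{tab} lists the counts when one formula must serve a whole family. Its lower bounds come from fixing a generic member of the family.
Two gaps of one call remain open: whether dropping tameness can save a call for $\Gam(\alpha)$ when $\rho(\alpha)\ge3$, and whether a generic Dirichlet law has tame cost $d$ or $d+1$.

\begin{table}[ht]
\centering
\caption{Calls per draw, for $d\ge2$. The counts for \cite{G1} use its two-uniform variant with one power.}
\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{Upper bound} & \multicolumn{2}{c}{Lower bound}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Family & \cite{G1} & Here & Tame & All\\
\midrule
$\Bet(a,1-a)$, $0<a<1$ & $2$ & $2$ & $2$ & $2$\\
$\Gam(a)$, $0<a<1$ & $3$ & $2$ & $2$ & $2$\\
$\Bet(a,b)$, $\min(a,b)<1$ & $4$ & $3$ & $2$ & $2$\\
$\Gam(\alpha)$, $\alpha\in(0,1)^d$ & $3d$ & $d+1$ & $d+1$ & $d$\\
$\Dir(\alpha)$, $\alpha\in(0,1)^d$ & $\min(3d,4d-4)$ & $d+1$ & $d$ & $\max(2,d-1)$\\
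\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{99}
\bibitem{CM} R.~Cluckers and D.~J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \textit{Duke Math. J.}, 156, 2011. arXiv:0911.4373.
\bibitem{D86} L.~Devroye. \textit{Non-Uniform Random Variate Generation}. Springer, 1986.
\bibitem{D96} L.~Devroye. Random variate generation in one line of code. In \textit{Proceedings of the 1996 Winter Simulation Conference}, pages 265--272, 1996.
\bibitem{D26} L.~Devroye. The acceptance-complement method revisited. arXiv:2607.21275, 2026.
\bibitem{vdD} L.~van den Dries. \textit{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DMM} L.~van den Dries, A.~Macintyre, and D.~Marker. The elementary theory of restricted analytic fields with exponentiation. \textit{Ann. of Math.}, 140:183--205, 1994.
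\bibitem{G1} D.~Greaves. Extended one-liners for the Beta, Gamma, and Dirichlet distributions with shape parameters below one. arXiv:2604.11199, 2026.
\bibitem{G2} D.~Greaves. Extended one-liners for the Gamma, Poisson, and binomial distributions. arXiv:2609.11539, 2026.
\bibitem{GSY} D.~Grigoriev, M.~Singer, and A.~Yao. On computing algebraic functions using logarithms and exponentials. \textit{SIAM J. Comput.}, 24, 1995.
\bibitem{KP} R.~A. Kronmal and A.~V. Peterson, Jr. A variant of the acceptance-rejection method for computer generation of random variables. \textit{J. Amer. Statist. Assoc.}, 76:446--451, 1981.
\bibitem{LR} J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \textit{Ann. Inst. Fourier}, 47:859--884, 1997.
\bibitem{LW} P.~A. Loeb and M.~Wolff, editors. \textit{Nonstandard Analysis for the Working Mathematician}. Springer, second edition, 2015.
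\bibitem{Par} A.~Parusi\'nski. Lipschitz stratification of subanalytic sets. \textit{Ann. Sci. \'Ecole Norm. Sup.}, 27:661--696, 1994.
\bibitem{Wil} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \textit{J. Amer. Math. Soc.}, 9:1051--1094, 1996.
\end{thebibliography}

\appendix
\section{Variant for All Shapes}
\label{app}

Suppose the set-up may evaluate $\Gamma$. We generate $\Gam(a)$, for all $a\ge1$ with one formula, from two standard exponentials $E,E'$, some uniforms, and one call to $\exp$.
Algorithm~\ref{alg:main} uses the same resources per coordinate. Choosing the argument of that call according to whether $\alpha_i<1$ then gives one tame formula with $d+1$ calls for all $\alpha\in(0,\infty)^d$. Theorem~\ref{thm:lower} allows arbitrary constants, so this count is optimal among tame formulas with any set-up.

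The variable $ae^{Z/\sqrt a}$ has law $\Gam(a)$ when $Z$ has density $f=c_ae^{-\chi}$, where
\[
 \chi(z)=a\bigl(e^{z/\sqrt a}-1-z/\sqrt a\bigr),\qquad c_a=\frac{a^{a-1/2}e^{-a}}{\Gamma(a)}\le\frac1{\sqrt{2\pi}}
\]
by Stirling's bound.
Since $\chi(0)=\chi'(0)=0$ and $e^{-|z|}\le\chi''(z)\le e^{|z|}$, we have $\chi(z)\ge|z|-1$ and $|\chi'(z)|\le e^{|z|}-1$.
Propose $Z=\pm2E'$ with a fair random sign. Its density is $q(z)=e^{-|z|/2}/4$, and
\[
 L(z):=\log\frac{f(z)}{q(z)}\le\frac{3-|z|}2 .
\]

Fix an integer $n\ge12e^{9/2}$, put $\delta=6e^3/n$, and cut $[-3,3]$ into $n$ equal cells. On the cell with left endpoint $z_0$, let
\[
 h(z)=f(z_0)\exp\bigl((z-z_0)/\sqrt a-\delta\bigr),
\]
and let $h=0$ outside $[-3,3]$. On $[-3,3]$, the bound on $\chi'$ gives $0\le\Delta:=\log(f/h)\le2\delta\le e^{-3/2}$.
Given the set-up and the single call $e^{Z/\sqrt a}$, both $L=L(Z)$ and $\Delta=\Delta(Z)$ need only arithmetic and comparisons.

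If $|Z|\ge3$, accept when $E\ge-L$. This has probability $f/q$.
If $|Z|<3$, take fresh uniforms $V,W$, and accept when $V\le e^{3/2}\Delta$ and $E\ge\frac32-L+W\Delta$. This has probability
\[
 e^{3/2}\Delta\int_0^1e^{L-3/2-w\Delta}\,\mathrm dw=e^L(1-e^{-\Delta})=\frac{f-h}q .
\]
On acceptance, return $ae^{Z/\sqrt a}$. Otherwise, return an independent draw from the image of $h/\int h$ under $z\mapsto ae^{z/\sqrt a}$.
That image is a step density with $n$ steps computed in the set-up, so the draw needs no call. As in Lemma~\ref{lem:ac}, the output has law $\Gam(a)$.

\end{document}
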